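# Learning First Order Horn Expressions When Size Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many membership and equivalence queries are needed to learn first order Horn expressions if nothing is charged for the size of a query. Arias and Khardon showed that expressions with $c$ clauses, each with at most $l$ literals and $t$ terms, have VC dimension $\tilde\Theta(cl+ct)$, whether the examples are interpretations or clauses. We show that these two settings are nevertheless exponentially far apart. From interpretations, one algorithm learns all Horn expressions with a number of queries close to the VC dimension. From entailment, the same bound holds given an oracle for the halting problem. Without it, every algorithm needs $2^{\Omega(t)}$ queries, even if it is randomized, its hypotheses are arbitrary first order theories, and the numbers of clauses, literals and variables are constant. Thus no compact notion of size makes Horn expressions polynomially learnable from entailment. We also show that learnability with respect to tree size and with respect to DAG size are incomparable.

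**Keywords:** Horn Expressions, Exact Learning, Learning from Entailment, Computable Learning, Lower Bounds

## 1. Introduction

In polynomial query learning the learner pays for the total size of its queries, so the model depends on how size is measured. Arias and Khardon (2006) compared two measures for first order Horn expressions. *TreeSize* counts every occurrence of a term, and *DAGSize* counts a repeated term once. They proved that *DAGSize* is polynomially related to the number $c$ of clauses and the numbers $l$ of literals and $t$ of distinct terms per clause. They also computed the VC dimension and deduced that $\Omega(cl+ct)$ queries are necessary, both in learning from interpretations and in learning from entailment.

This lower bound counts queries and ignores their size. One can also imagine ever more compact measures beyond *DAGSize*, and in the limit each query costs one unit. We ask what happens in this limit. Does the VC dimension then give the number of queries, and do the two settings still agree?

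Previous upper bounds apply to restricted classes, such as function free expressions (Khardon, 1999) and closed expressions (Arias and Khardon, 2002). For both, the bound on the number of queries is exponential in the number of variables per clause. The closest negative result we know is that $\mathcal{EL}$ ontologies are not polynomial query learnable from entailment (Konev et al., 2018). That result charges for query size and confines hypotheses to $\mathcal{EL}$. Gaps between computable and arbitrary learners are known for specially constructed classes in online learning (Hasrati and Ben-David, 2023; Delle Rose et al., 2024).

The table gives our answer for the class of *all* Horn expressions over a fixed signature. The lower bound requires the signature to contain certain symbols.

| Setting | Learner | Number of queries |
|---|---|---|
| interpretations | algorithm | $O(c(l+t)\log t)$ |
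| entailment | algorithm with a halting oracle | $O(c(l+t)\log t)$ |
| entailment | any randomized algorithm | $2^{\Omega(t)}$, already for $l=2$ and $c=O(1)$ |

The upper bounds assume that equivalence is tested on examples up to a given size $n$, and they do not depend on $n$. For exact equivalence they increase by $O(\log^* n)$, where $n$ is the size of the largest counterexample.

The lower bound is the main result. Its targets consist of one fixed expression, which the learner may know, and one secret clause. They disagree on certain clauses in a way that permits binary search for the secret, but no algorithm has a noticeable chance of writing such a clause down.

Several ingredients are borrowed. The upper bounds use the majority scheme of Hegedűs (1995) and Hellerstein et al. (1996); see also Chase and Freitag (2020). We implement it with the product argument of McKinsey (1943) and with a search through a derivation in the spirit of Shapiro (1983). The lower bound simulates machines by two-literal clauses (Tärnlund, 1977). Its answers to equivalence queries are approximate fingerprints (Angluin, 1990) obtained from the lottery paradox (Kyburg, 1961). Lemma 8 is a diagonalization of the kind used for deep $\Pi^0_1$ classes (Levin, 2013; Bienvenu and Porter, 2016).

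Section 2 fixes the models. Sections 3 and 4 prove the upper and lower bounds, Section 5 returns to notions of size, and Section 6 concludes.

## 2. Preliminaries

The signature is finite and fixed, and the logic has no equality. A *Horn clause* is a universally quantified implication $\mathcal B\to h$, where the antecedent $\mathcal B$ is a finite set of atoms and the consequent $h$ is an atom or *false*. A *Horn expression* is a finite conjunction of Horn clauses. We take $c,l\ge1$ and $t\ge 2$, and put
$$m=c(l+t)\log t .$$
The encoding of Arias and Khardon (2006, Section 6) gives every Horn expression an effectively decodable binary code of length $O(m)$. *TreeSize* is the number of nodes in the syntax tree, and *DAGSize* is the number left after identical terms are merged.

In *learning from interpretations* (De Raedt and Džeroski, 1994), an example is a finite interpretation $I$, and its size is its number of objects. An expression $T$ *accepts* $I$ if $I\models T$. In *learning from entailment* (Frazier and Pitt, 1993), an example is a Horn clause $Q$, and its size is its *DAGSize*. Here $T$ *accepts* $Q$ if $T\models Q$.

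*Definition 1.* A *membership query* asks whether the target accepts a given example. An *equivalence query* presents a hypothesis.

- In the *exact model*, the answer is Yes if hypothesis and target accept the same examples. Otherwise it is an example on which they differ.
- In the *bounded model*, the learner is given a number $n$, and equivalence queries compare hypothesis and target only on examples of size at most $n$.

In both models queries may have any size, and the learner succeeds when an equivalence query is answered Yes.

Our upper bounds use Horn expressions as hypotheses. Theorem 9 allows arbitrary first order theories, even with additional symbols.

Section 5 uses the usual size-sensitive definition. A *polynomial query learning algorithm* for a class works in the exact model with hypotheses from the class, and outputs an expression equivalent to the target. At every stage, the total size of its queries must be polynomial in the sizes of the target and of the largest counterexample so far. The size of a target is the least size of an equivalent expression in the class.

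## 3. Upper bounds on the number of queries

The learner keeps a finite nonempty set $V$ of candidate expressions. Their majority vote need not be Horn, so we use the following substitute.

*Definition 2.* An example is *popular* if more than $2/3$ of the members of $V$ accept it. It is *balanced* if the fraction accepting it lies in $(1/3,2/3]$. A Horn expression $H$ is a *summary* of $V$ up to size $n$ if

(i) $H$ accepts every popular example of size at most $n$, and

(ii) from any unpopular example accepted by $H$ one can compute a balanced example.

The procedures below are uniform in $V$ and $n$. Both use the fact that any two popular examples are accepted together by more than $1/3$ of $V$.

### 3.1. Learning from interpretations

LEMMA 1. *In learning from interpretations, a summary can be computed from $V$ and $n$.*

*Proof.* The statement that more than $2/3$ of $V$ holds is a disjunction of conjunctions of universal sentences. Rename variables apart and convert it to a finite set $\Phi$ of clauses, not necessarily Horn. A finite interpretation satisfies $\Phi$ iff it is popular.

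The *Horn parts* of a clause $\mathcal B\to h_1\vee\dots\vee h_j$ are the clauses $\mathcal B\to h_i$. If $j=0$, the clause is its own Horn part. Let $H$ consist of the Horn parts of clauses of $\Phi$ that hold in all popular interpretations of size at most $n$. This set is computable and satisfies (i).

Suppose $J\models H$ is unpopular. Then $J$ falsifies some clause $G=(\mathcal B\to h_1\vee\dots\vee h_j)$ of $\Phi$, and hence all its Horn parts. None of these belongs to $H$. Since popular interpretations satisfy $G$, it follows that $j\ge2$. For each $i$ we can find a popular $I_i$ and an assignment $\theta_i$ under which $\mathcal B$ is true and $h_i$ is false.

The direct product $I_1\times\dots\times I_j$ falsifies $G$ under $(\theta_1,\dots,\theta_j)$, so it is unpopular. Take the least $i$ for which $I_1\times\dots\times I_i$ is unpopular. This is a product of two popular interpretations. Horn expressions are preserved by products, so more than $1/3$ of $V$ accepts it. It is therefore balanced. □

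### 3.2. Learning from entailment

LEMMA 2. *In learning from entailment, a summary can be computed from $V$ and $n$, provided that this computation and the one in (ii) may call a procedure deciding $T\models Q$ for $T\in V$.*

*Proof.* Let $H$ contain all popular Horn clauses of size at most $n$, up to renaming of variables. This gives (i).

Suppose $H$ entails an unpopular clause $\mathcal B\to h$. Apply completeness of forward chaining, with the variables of this clause treated as constants. We obtain atoms $a_1,\dots,a_j$ such that, writing $\mathcal B_i=\mathcal B\cup\{a_1,\dots,a_i\}$,

- each clause $\mathcal B_{i-1}\to a_i$ is subsumed by a clause of $H$, and
- the clause $\mathcal B_j\to h$ is a tautology or is subsumed by a clause of $H$.

Such a sequence can be found by exhaustive search, and all the clauses just listed are popular. Since $\mathcal B_0\to h$ is unpopular, there is an $i$ for which $\mathcal B_i\to h$ is popular and $\mathcal B_{i-1}\to h$ is not. The latter follows from the two popular clauses $\mathcal B_{i-1}\to a_i$ and $\mathcal B_i\to h$. Hence it is balanced. □

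### 3.3. The learner

THEOREM 3. *In each of the following cases, $O(m)$ queries suffice in the bounded model. In the exact model $O(m+\log^* n)$ queries suffice, where $n$ is the size of the largest counterexample. The learner need not know $c$, $l$ or $t$.*

*(a) An algorithm learns all Horn expressions from interpretations.*

*(b) An algorithm learns a class $\mathcal C$ of Horn expressions from entailment, where $\mathcal C$ is decidable and $T\models Q$ is decidable for $T\in\mathcal C$.*

*(c) An algorithm with a halting oracle learns all Horn expressions from entailment.*

*Proof.* Entailment is recursively enumerable, so the oracle in (c) decides it. Lemmas 1 and 2 thus provide summaries in all three cases.

Consider the bounded model. The learner runs phases $b=1,2,4,\dots$. Phase $b$ starts with $V$ equal to the members of the class with codes of length at most $b$, and it ends when $V$ is empty. In each round the learner submits a summary $H$. It asks a membership query on the counterexample $e$ to find its label, and distinguishes three cases.

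- The target accepts $e$. Then $H$ rejects $e$, so $e$ is unpopular by (i).
- The target rejects $e$, and $e$ is popular.
- The target rejects $e$, and $e$ is unpopular. Then $H$ accepts $e$. The learner computes a balanced example and asks a membership query on it.

In every case, discarding the candidates that contradict the answers leaves at most $\frac23|V|$ of them. Phase $b$ therefore has $O(b)$ rounds. Once $b$ reaches the code length of the target, $V$ cannot become empty, so the learner succeeds in that phase. The total is $O(m)$ queries.

In the exact model the learner uses summaries up to a size $n'$, initially $1$ and kept between phases. If a counterexample has size $s>n'$, the learner sets $n'=2^s$. It then submits one member of $V$ as a hypothesis and discards it unless the answer is Yes. Every round still shrinks $V$, so the learner terminates. There are $O(\log^* n)$ rounds of the new kind. □

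The dependence on $n$ cannot be removed from (c).

PROPOSITION 4. *There are $2^k$ Horn expressions over a fixed signature, with $c=3$, $l=2$ and $t=O(k)$, on which every deterministic learner from entailment with Horn hypotheses, computable or not, needs $2^k$ queries in the exact model.*

*Proof.* Write binary strings as terms built from unary symbols $0,1$ and a constant $\varepsilon$. Let $G$ consist of $U(p,x)\to U(p,0(0(x)))$ and $U(p,x)\to Y(x)$. The targets are $G_w=G\wedge U(w,\varepsilon)$ for $w\in\{0,1\}^k$. Let $G_\infty$ be $G$ together with all facts $Y(0^{2i})$, $i\ge0$.

A Horn clause follows from $G_w$ iff it follows from $G_\infty$ or has a consequent of the form $U(w,0^{2i})$. So on each example at most one target disagrees with $G_\infty$. No finite subset of $G_\infty$ entails all of it. By compactness, every Horn expression therefore differs from $G_\infty$ on some Horn clause.

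Answer all queries as if the target were $G_\infty$. No equivalence query is answered Yes, and each answer excludes at most one target. □

## 4. A lower bound for algorithms that learn from entailment

Fix any finite signature containing a constant $\varepsilon$, unary function symbols $0$ and $1$, and predicates $N/1$, $R/10$, $P/3$, $A/6$ and $B/6$. We identify the string $\alpha_1\cdots\alpha_j$ with the term $\alpha_1(\cdots\alpha_j(\varepsilon)\cdots)$. For $k\ge2$ let
$$W_k=\{0,1\}^k\setminus\{0^k\},\qquad L=|W_k|=2^k-1 .$$

### 4.1. Encoding a labeled graph

Let $E$ be a recursively enumerable set of triples of strings. We read $(x,u,y)$ as an edge from $x$ to $y$ with label $u$.

Take a machine with five binary stacks whose instructions push a given bit, pop a given bit, or test that a stack is empty. It starts in state $q_0$ with stacks $(x,u,y,\varepsilon,\varepsilon)$. We choose it so that it can reach state $q_f$ with all stacks empty iff $(x,u,y)\in E$. This is possible because the last two stacks can simulate a Turing tape. States are named by distinct strings.

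Let $K$ consist of the following clauses, where $\alpha,\beta\in\{0,1\}$ and $x,u,y,s,p,z,z'$ are variables:
$$
\begin{aligned}
N(x)&\to R(x,u,y,\ s,\ q_0,\ x,u,y,\varepsilon,\varepsilon) &&(1)\\
R(x,u,y,\ 1(s),\ q,\ \bar z)&\to R(x,u,y,\ s,\ q',\ \bar z') &&(2)\\
R(x,u,y,\ s,\ q_f,\ \varepsilon,\varepsilon,\varepsilon,\varepsilon,\varepsilon)&\to P(x,u,y) &&(3)\\
A(x,u,y,\ p,\ \alpha(z),\alpha(z'))&\to A(x,u,y,\ p,\ z,z') &&(4)\\
A(x,u,y,\ p,\ \alpha(z),\beta(z'))&\to B(x,u,y,\ p,\ z,z')\quad(\alpha\ne\beta) &&(5)\\
B(x,u,y,\ p,\ \alpha(z),\beta(z'))&\to B(x,u,y,\ p,\ z,z') &&(6)\\
B(x,u,y,\ p,\ \varepsilon,\varepsilon)&\to N(y). &&(7)
\end{aligned}
$$
There is one clause (2) for each instruction leading from a state $q$ to a state $q'$. Both $\bar z$ and $\bar z'$ are $z_1,\dots,z_5$, except at the stack $i$ that the instruction uses. There the two entries are $z_i,\alpha(z_i)$ for a push, $\alpha(z_i),z_i$ for a pop, and $\varepsilon,\varepsilon$ for a test.

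For $w\in W_k$ the target is $T_w=K\wedge S_w$, where the *secret clause* is
$$S_w=\big(P(x,u,y)\to A(x,u,y,\ w,\ w,u)\big).$$
Thus $T_w$ has a constant number of clauses, each with two literals and at most nine variables. For large $k$ it has $t=k+4$.

Informally, clauses (1)–(3) guess an edge and verify it, using $s$ as a clock. The remaining clauses let the derivation cross the edge if its label has length $k$ and differs from $w$. Accordingly, let $E_w$ be the graph formed by the edges of $E$ with labels in $\{0,1\}^k\setminus\{w\}$.

A *path* of $T_w$ is a nonempty sequence of atoms, possibly containing variables, in which each consecutive pair is an instance of a clause of $T_w$. Since every antecedent in $T_w$ is a single atom, forward chaining shows that $T_w\models(\mathcal B\to h)$ iff $h$ is an atom and some path leads from a member of $\mathcal B$ to $h$.

Atoms with predicate $R$, $P$, $A$ or $B$ are called *inner*. The first three arguments of an inner atom form its *tag*. Atoms with predicates other than these and $N$ occur only in one-element paths.

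LEMMA 5. *Let $w\in W_k$.*

*(a) A path of $T_w$ leads from $N(x)$ to $N(y)$ iff $x=y$ or $y$ is reachable from $x$ in $E_w$.*

*(b) Let $a$ be an inner atom with tag $(x,u,y)$. The first $N$-atom on a path from $a$ can only be $N(y)$. The set of $w\in W_k$ for which $a$ leads to an $N$-atom is either empty or omits at most one string. It is computable from $a$ and $k$.*

*(c) Suppose a path ends in an inner atom $h$ and has no $N$-atom after its first element. If it starts with $N(x)$, then $x$ is the first argument of $h$. If it uses $S_w$, then $w$ is the fourth argument of $h$.*

*Proof.* Along a stretch of inner atoms the tag is constant, and the predicates occur in the order $R,P,A,B$. The only step from $P$ to $A$ is $S_w$, and the fourth argument stays equal to $w$ after it. Together with the form of (1) and (7), this proves (c) and the first claim of (b).

Clauses (4)–(7) strip the last two arguments in parallel, and (5) must be used once. Consequently,
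$$P(x,u,y)\text{ leads to an $N$-atom iff } u\in\{0,1\}^k\setminus\{w\}.\tag{8}$$

Paths from an $A$- or $B$-atom to their first $N$-atom do not use $S_w$. Those from an $R$- or $P$-atom reach $P(x,u,y)$ without $S_w$ and then obey (8). This proves the second claim of (b). For the third, only clause (1) has new variables in its consequent, clause (2) shortens the clock, and (4)–(6) shorten the last two arguments. So the search for the first $N$-atom is finite.

For (a), write each term as a sequence of symbols $0,1$ applied to a base term that starts with neither symbol. Clause (2) never changes the base of a stack, and (3) requires every base to be $\varepsilon$. Hence $N(x)$ leads through $R$-atoms to $P(x,u,y)$ only if $x,u,y$ are strings and the machine accepts them. The converse holds by taking a long enough clock in (1). Now apply (8) between consecutive $N$-atoms of a path. □

### 4.2. A chain of blocks

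We now choose $E$. Let $r=r(k)\geq 0$ be computable and put $\Delta=2^rL$. For each $k\ge2$ take a chain with nodes $v_0,\dots,v_\Delta$. Its ends $v_0$ and $v_\Delta$ are the one-bit strings $0$ and $1$. For $0<i<\Delta$, the node $v_i$ is the numeral for $i$ on $k+r$ bits.

Divide the edges $v_{i-1}\to v_i$ into $2^r$ *blocks* of $L$ consecutive edges. Label the edges of each block with the strings of $W_k$ in increasing order. Each block is either *open* or *closed*. In an open block, every edge also receives a parallel copy labeled $0^k$.

Let $E$ contain all these edges, for all $k$. We assume for now that the open blocks can be enumerated uniformly in $k$, and that each chain has a closed block. Then $E$ is recursively enumerable. For $w\in W_k$ only the $k$th chain contributes to $E_w$.

For $i\le j$, call the segment $[i,j]$ *passable for $w$* if $v_j$ is reachable from $v_i$ in $E_w$. This holds iff the segment contains no edge that is labeled $w$ and lies in a closed block.

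*Example 1.* Let $k=r=2$, and let only the second block, from $v_3$ to $v_6$, be closed. Every target entails $N(v_1)\to N(v_3)$, and none entails $N(v_1)\to N(v_8)$. The clause $N(v_1)\to N(v_4)$ is entailed iff $w\ne01$. Only this last query, which ends inside the closed block, reveals anything about $w$.

*Definition 3.* A Horn clause is *informative* for $k$ if at least two of the targets $T_w$, $w\in W_k$, entail it and at least two do not.

For a string $u$ let $C_u=(P(x,u,y)\to N(y))$, and let $D=(N(v_0)\to N(v_\Delta))$. Let $X_k$ list the clauses of $K$ and the clauses $C_u$ for $u\in W_k$. These clauses and $D$ have *TreeSize* $O(k)$. By (8),
$$T_w\models C_u\quad\text{iff}\quad u\in\{0,1\}^k\setminus\{w\}.\tag{9}$$
In particular, the targets are pairwise inequivalent.

We give each query a *default answer* that does not depend on $w$. For a membership query it is the answer of the majority of the targets. For an equivalence query with hypothesis $H$, it is the first clause of $X_k$ that $H$ does not entail, or $D$ if $H$ entails them all.

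LEMMA 6. *The default answer to an equivalence query, or to an uninformative membership query, is correct for all but at most one $w\in W_k$.*

*Proof.* For membership queries this follows from Definition 3. By (9), a clause of $X_k$ that $H$ does not entail is a counterexample for all but at most one target.

Suppose $H$ entails all of $X_k$. Clauses (1)–(3) and $C_u$ derive $N(v_i)$ from $N(v_{i-1})$, where $u\in W_k$ labels that edge. Hence $H\models D$. No target entails $D$, by Lemma 5(a), because a closed block carries every label of $W_k$. So $D$ is a counterexample for all targets. □

The next lemma extends Example 1 to arbitrary Horn clauses. An atom $N(y)$ is *live* and has *exit* $y$. An inner atom with tag $(x,u,y)$ is *live*, with exit $y$, if the set in Lemma 5(b) is nonempty.

Suppose the consequent of a clause $Q$ has first argument $v_j$, and some live atom of its antecedent has an exit $v_i$ with $i\le j$. Taking the largest such $i$, we call $[i,j]$ the *span* of $Q$. By Lemma 5(b), we can decide from $Q$ and $k$ whether the span exists, and compute it.

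LEMMA 7. *An informative clause has a span, which is passable for some but not all $w\in W_k$. The span contains an edge, and its first or last edge lies in a closed block.*

*Proof.* Let $Q=(\mathcal B\to h)$ be informative. Two targets entail $Q$, so we can choose one, $T_w$, for which $w$ is not the fourth argument of $h$. Take a path of $T_w$ from some $a\in\mathcal B$ to $h$.

If the path had no $N$-atom, it would avoid $S_w$ by Lemma 5(c), and all targets would entail $Q$. So it has a last $N$-atom $N(x)$. Either this atom is $h$ or Lemma 5(c) applies. In both cases $x$ is the first argument of $h$, and the part from $N(x)$ to $h$ is a path of every target.

The atom $a$ is live; let $y$ be its exit. If $y=x$, Lemma 5(b) shows that all but at most one target entail $Q$, a contradiction. By Lemma 5(a), therefore, $y=v_{i'}$ and $x=v_j$ for a segment $[i',j]$ that is passable for $w$. Thus the span $[i,j]$ exists. Since $i\ge i'$, it too is passable for $w$.

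The live atom with exit $v_i$ leads to $N(v_i)$ under all but at most one target. If the span were passable for every string of $W_k$, all those targets would entail $Q$, again a contradiction. This proves the first claim, and it implies $i<j$.

Finally, suppose the first and last edges of the span both lie in open blocks. Then every closed block that shares an edge with the span lies wholly inside it. If there is such a block, the span is passable for no $w$. If there is none, it is passable for all $w$. Both cases have been excluded. □

### 4.3. Hiding the closed blocks

It remains to choose the open blocks. The choice below makes no reference to $K$, so the construction is not circular.

LEMMA 8. *Let $g$ be a computable integer function and $r(k)=2^{g(k)+1}$. The open blocks can be enumerated, uniformly in $k$, so that each chain keeps a closed block and the following holds. For every probabilistic Turing machine $M$ there is a constant $\gamma$ such that, on every input $k$, the probability that $M$ outputs the number of a closed block is at most $\gamma\,2^{-g(k)}$.*

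*Proof.* List the probabilistic Turing machines as $M_1,M_2,\dots$. Fix $k$ and put $\eta=2^{-g(k)}$. For a block number $b$ let
$$\mu_s(b)=\sum_{e\le s}2^{-e}\Pr[M_e(k)\text{ halts within $s$ steps with output } b].$$
These weights are computable rationals. They increase with $s$ to limits $\mu(b)$ whose sum is at most $1$.

Start with all $2^r$ blocks closed. At stage $s=1,2,\dots$, check whether the closed blocks have total $\mu_s$-weight greater than $\eta$. If so, split them into two sets of equal cardinality and open the heavier set, breaking ties arbitrarily.

The sets opened are disjoint, and each has $\mu$-weight greater than $\eta/2$. The number of openings is therefore always less than $2/\eta=r$. So at least two blocks always remain closed, and the splitting is always possible.

After the last opening, the closed blocks have $\mu_s$-weight at most $\eta$ at every stage. Their $\mu$-weight is thus at most $\eta$. For $M=M_e$ take $\gamma=2^e$. □

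From Lemmas 6, 7 and 8 we obtain the main result.

THEOREM 9. *There is a fixed Horn expression $K$ with the following property. Let $\mathcal A$ be any probabilistic algorithm learning from entailment, with queries of any size and arbitrary first order theories as hypotheses. Let $w$ be uniform in $W_k$. For a suitable choice of counterexamples, the probability that $\mathcal A$ learns $T_w=K\wedge S_w$ within $q$ queries is at most*
$$\frac{q}{2^k-1}+o(1)\qquad(k\to\infty),$$
*uniformly in $q$. This holds even if $\mathcal A$ knows $K$ and $k$, both in the exact model and in the bounded model with a bound $n=O(k)$.*

*Proof.* Apply Lemma 8 with any computable $g(k)\ge4^k$, and build $E$ and $K$ from the resulting blocks. In the bounded model let $n$ be the largest size of a clause in $X_k\cup\{D\}$. The oracle for $T_w$ gives the default answer whenever that answer is correct, and any correct answer otherwise. We may assume $q\le2^k$.

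For fixed coin tosses of $\mathcal A$, the *default run* is the run in which all queries receive their default answers. It does not depend on $w$, and no equivalence query in it is answered Yes. Let $\delta_k$ be the probability that one of its first $2^k$ queries is an informative membership query.

Outside this event, Lemma 6 shows that the first $q$ default answers are correct for all but at most $q$ strings $w$. For every other $w$, the real run agrees with the default run through its first $q$ queries. The success probability is therefore at most $q/L+\delta_k$.

To bound $\delta_k$ we define a probabilistic machine $M$. For large $k$ there is a computable list of length $2^{k+1}$ containing Yes, No, $D$ and all clauses of $X_k$. On input $k$, the machine does the following.

1. It chooses $j\in\{1,\dots,2^k\}$ uniformly.
2. It simulates $\mathcal A$ up to the $j$th query, answering each earlier query with an independent uniform entry of the list.
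3. If the $j$th query is a membership query whose span exists and contains an edge, it tosses a coin. According to the outcome, it outputs the block of the first or of the last edge of the span.

The machine need not halt on every sequence of choices. Suppose the coin tosses of $\mathcal A$ lie in the event defining $\delta_k$. With probability at least $2^{-k}2^{-(k+1)2^k}$, the machine selects the position of an informative query and guesses all earlier default answers. By Lemma 7 it then outputs a closed block with probability at least $1/2$. Lemma 8 now gives
$$\delta_k\le\gamma\,2^{\,k+1+(k+1)2^k-4^k},$$
which tends to $0$. □

Since $t=k+4$, algorithms need $\Omega(2^t)$ queries on these targets. By Theorem 3, in the bounded model the same targets are learned with $O(t\log t)$ queries from interpretations, or from entailment with a halting oracle.

*Remark 1.* For constant $l$, the exponent is optimal up to a factor $\log t$. For $b=1,2,\dots$, an algorithm can ask a membership query on every Horn clause with a code of length at most $b$, and then submit the conjunction of the accepted clauses. It succeeds after $2^{O((l+t)\log t)}$ queries.

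*Remark 2.* Membership queries in Theorem 9 are Horn clauses. A Horn expression entails a clause iff it entails one of that clause's Horn parts. So the theorem extends to arbitrary clauses if a query with $j\ge2$ positive literals is counted as $j$ queries.

## 5. Consequences for notions of size

We first show that no further compression of expressions can lead to polynomial learnability.

COROLLARY 10. *Let Size assign a positive integer to each Horn expression over the signature of Section 4, and suppose it is bounded by a polynomial in TreeSize. Then Horn expressions have no polynomial query learning algorithm from entailment with respect to Size. The measure need not be computable.*

*Proof.* For a deterministic algorithm $\delta_k\in\{0,1\}$, so $\delta_k=0$ for large $k$. After at most $L-2$ default answers, two inequivalent targets remain consistent, and a correct algorithm must ask again. It therefore makes at least $L-1$ queries in a legitimate run. The target and all counterexamples up to that point have *TreeSize* $O(k)$, and so have *Size* polynomial in $k$. □

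The learner of Theorem 3(c) avoids the lower bound, but it can do so only with very long queries.

THEOREM 11. *For every computable $f$, the expression $K$ can be chosen so that, for large $k$, every informative clause has DAGSize greater than $f(k)$. Hence every deterministic learner, computable or not, whose membership queries have DAGSize at most $f(k)$ needs at least $2^k-1$ queries on some $T_w$.*

*Proof.* Let $F(k)$ be the number of Horn clauses of *DAGSize* at most $f(k)$, up to renaming of variables. Use $g(k)=4^k+F(k)$ in Lemma 8.

Consider a machine that chooses each of these clauses with probability at least $1/(2F(k))$ and then performs step 3 above. If one of them is informative, the machine outputs a closed block with probability at least $1/(4F(k))$. For large $k$ this contradicts Lemma 8.

The second claim follows because, by Lemma 6, the first $L-1$ default answers are all correct for some target. □

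Arias and Khardon (2006, Remark 1) observed that a particular algorithm may be polynomial for one of their two measures and not for the other. Our construction shows that learnability itself can differ, in both directions.

THEOREM 12. *There are classes $\mathcal C_1$ and $\mathcal C_2$ of Horn expressions over a fixed signature such that, in learning from entailment,*

*(a) $\mathcal C_1$ has a polynomial query learning algorithm with respect to DAGSize but none with respect to TreeSize, and*

*(b) $\mathcal C_2$ has one with respect to TreeSize but none with respect to DAGSize.*

*Both negative statements hold even if hypotheses may be arbitrary first order sentences.*

*Proof.* Add binary function symbols $f_0,f_1$ and a unary predicate $Z$. Define the *doubled form* of a string by $\hat\varepsilon=\varepsilon$ and $\widehat{\alpha x}=f_\alpha(\hat x,\hat x)$. A doubled string of length $k$ has *DAGSize* $k+1$ and *TreeSize* $2^{k+1}-1$.

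(a) Take $r=0$ and leave the single block closed. Write the nodes of the chain in doubled form. To do so, replace $\alpha(z_i)$ by $f_\alpha(z_i,z_i)$ in clause (2) for stacks $1$ and $3$. Lemmas 5–7 hold with the same proofs, where the base of one of these two stacks is now found by stripping layers $f_\alpha(z,z)$. Let $\mathcal C_1$ consist of the resulting targets $T_w$, for all $k\ge2$ and $w\in W_k$.

By (9), a learner finds $k$ by asking $C_{0^j}$ for $j=2,3,\dots$ until the answer is Yes. The clause $N(\hat v_0)\to N(\hat v_j)$ is entailed iff $w$ is not among the first $j$ labels. Binary search therefore finds $w$, and the learner outputs $T_w$. The total *DAGSize* of the queries is $O(k^2)$, while the target has *DAGSize* at least $k$.

For *TreeSize*, note that the span of an informative clause contains an edge. It is not the whole chain, which is passable for no $w$. So one of its ends is an interior node. That node occurs in the clause, whose *TreeSize* therefore exceeds $2^k$.

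Suppose a polynomial learner exists. Then there is a polynomial $\rho(k)$ bounding the total *TreeSize* of its queries, as long as the default answers are correct for some target. Take $k$ with $\rho(k)\le L-2$. Suppose the first $j\le\rho(k)$ queries of the default run include no informative one. By Lemma 6 two targets remain consistent, so the learner asks another query. It has *TreeSize* at most $\rho(k)$, so it is not informative either. By induction the learner asks more than $\rho(k)$ queries, a contradiction.

(b) Take the targets of Theorem 9 over the enlarged signature. Let $\mathcal C_2$ consist of the expressions $T_w\wedge Z(\tau_k)$, where $\tau_k$ is the doubled form of $0^k$. Each has *TreeSize* greater than $2^k$. A learner finds $k$ as in (a), and finds $w$ by asking $C_u$ for every $u\in W_k$. The total *TreeSize* is $O(k2^k)$, which is polynomial in that of the target.

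These expressions have *DAGSize* $O(k)$. A Horn clause follows from $T_w\wedge Z(\tau_k)$ iff it follows from $T_w$ or has consequent $Z(\tau_k)$. So the informative clauses are unchanged. After we add $Z(\tau_k)$ to $X_k$, the proofs of Theorem 9 and Corollary 10 apply. They force $L-1$ queries while all counterexamples have *DAGSize* $O(k)$. □

## 6. Conclusions and future work

When queries have unit cost, the VC bound of Arias and Khardon is nearly the right answer for learning from interpretations. It is also nearly right for learning from entailment whenever entailment can be decided. For algorithms that learn arbitrary Horn expressions from entailment, it is exponentially too small. The two settings thus have the same VC dimension up to logarithmic factors but require very different numbers of queries, and no change in the measure of size removes the difference.

Several questions remain. The products in Lemma 1 can be very large, and we do not know whether interpretations of polynomial size would suffice as membership queries. We also do not know whether a lower bound like Theorem 9 holds when non-Horn clauses have unit cost. Finally, our hard targets are neither range restricted nor constrained. For those classes entailment is decidable, so Theorem 3(b) gives nearly optimal query counts with Horn hypotheses. Any superpolynomial lower bound for them must therefore come from the size of the queries or from further restrictions on their form.
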